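\documentclass[smallextended]{svjour3}
\smartqed
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{An Elementary Proof of Strong Consistency for the Multi-Class Rodeo Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A classifier is easier to interpret when it shows which variables describe each class. Chen and Chang proposed such a classifier, in which every class density is estimated by a kernel method with local bandwidths chosen by the Rodeo algorithm. Their main theorem states that its error probability converges almost surely to the Bayes error. In this study we give a short proof that does not need to find out which bandwidths are selected. A strong law of large numbers handles all bandwidths that are not too small. The Cauchy--Schwarz inequality shows that Rodeo reaches smaller ones only where both the density and its estimate are close to zero. The proof uses neither the sparsity nor the smoothness assumed in the original argument, and covers all bounded class densities on a compact set.
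\end{abstract}

\section{Introduction}
\label{intro}
In applications such as medical diagnosis, we want to assign a subject to one of several classes and also to know which measurements matter for each class. Density-based rules suit this purpose, because each class can be smoothed in its own way. A basic requirement for any such rule is that its error probability approach that of the Bayes rule as the training sample grows.

The link between density estimation and this requirement goes back to Van Ryzin \cite{ryzin}. Convergence of the estimates at almost every point is known to be enough; see \cite{greblicki} and \cite{devroye}. For bandwidths chosen from the data, a standard approach is to prove convergence uniformly over a range of bandwidths, as in \cite{einmahl} and, at a fixed point, \cite{dony}. One must then deal with selected bandwidths that fall outside the range.

The Rodeo algorithm of \cite{lafferty} and \cite{liu} shrinks the bandwidth of each variable for as long as a derivative test is significant. The variants studied in \cite{nguyen} use nonrandom thresholds and force a stop when the bandwidths become too small. The classifier of Chen and Chang \cite{chen}, developed further in \cite{chen2}, is based on the version in \cite{liu}. As defined in \cite{chen}, it estimates the threshold from the data and has no forced stop.

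Theorem~1 of \cite{chen} asserts that this classifier is strongly consistent. The argument there combines the bound of \cite{ryzin}, an expansion of the mean $L_1$ error \cite{dg,hw}, the orders of the Rodeo bandwidths under sparsity \cite{liu}, and a result of \cite{km}. These pieces do not fit together directly. The expansion concerns a nonrandom bandwidth common to all points, the bandwidth orders hold with probability tending to one, and the almost sure validity of the resulting bound is assumed.

In this study we prove the theorem without these results. Our tools are the inequalities of Bernstein and Cauchy--Schwarz. The passage from densities to error probabilities is the classical one \cite{greblicki,devroye}. Our uniform strong law is a simple relative of those in \cite{einmahl,dony}, proved by the subsequence and monotonicity device familiar from \cite{etemadi}. Writing a $t$-statistic as a self-normalized sum is also standard \cite{efron}. What we add is the observation that this self-normalization alone controls the small bandwidths.

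\section{Methodology}
\label{sec:method}
Let $(\bX,Y),(\bX_1,Y_1),(\bX_2,Y_2),\dots$ be independent and identically distributed in $\mathbb{R}^d\times\mathcal{Y}$, where $\mathcal{Y}=\{1,\dots,c\}$. Class $y$ has probability $p_y>0$ and density $f_y$. Among the first $n$ observations, $n_y$ belong to class $y$. They give $\hat p_y=n_y/n$ and the Rodeo estimate $\hat f_y(\bx;\hat H_y)$ described below. The classification rule is
\begin{equation}
\hat y(\bx)=\argmax_{y\in\mathcal{Y}}\ \hat p_y\hat f_y(\bx;\hat H_y),
\label{rule}
\end{equation}
with ties broken in any measurable way. Let $L_n$ be its error probability given the training data, and let $L^\star$ be the Bayes error. Then
\begin{equation}
L_n-L^\star=\int\Big\{\max_y p_yf_y(\bx)-p_{\hat y(\bx)}f_{\hat y(\bx)}(\bx)\Big\}\,d\bx .
\label{excess}
\end{equation}

\subsection{Kernel density estimation within a class}
\label{sec:kde}
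When working with one class, we drop its label and write $\bX_1,\dots,\bX_n$ for an independent sample from its density $f$. Fix a point $\bx$. As in \cite{chen}, we use the product Gaussian kernel $\cK(u)=(2\pi)^{-d/2}e^{-\|u\|^2/2}$; other kernels are treated in Corollary~\ref{cor}. For $h\in(0,\infty)^d$, put $H=\mathrm{diag}(h_1,\dots,h_d)$, $u_i(h)=H^{-1}(\bx-\bX_i)$ and
\[
S_n(h)=\sum_{i=1}^n\cK(u_i(h)),\qquad
V_n(h)=nh_1\cdots h_d,\qquad
\hat f_n(h)=\frac{S_n(h)}{V_n(h)} .
\]
Thus $\hat f_n(h)$ is the kernel estimate of $f(\bx)$. We call $V_n(h)$ the \emph{volume} of $h$. The sum $S_n(h)$ is nondecreasing in $n$ and in each $h_j$. Inequalities between bandwidth vectors are meant coordinatewise.

\subsection{Bandwidth selection}
\label{sec:rodeo}
Let $u_{ij}(h)$ be the $j$th coordinate of $u_i(h)$, and put
\[
z_{ji}(h)=\big(u_{ij}(h)^2-1\big)\,\cK(u_i(h)),\qquad
T_j(h)=\sum_{i=1}^n|z_{ji}(h)| .
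\]
The derivative $Z_j=\partial\hat f_n(h)/\partial h_j$ is the sample mean of the numbers $Z_{ji}=z_{ji}(h)/(h_j\det H)$. Let $v_j^2$ be their sample variance, with divisor $n$ or $n-1$, and let $s_j^2=v_j^2/n$. Algorithm~\ref{alg} is the procedure used in \cite{chen}.

\medskip
\begin{algorithm}[H]
\caption{Rodeo at the point $\bx$}
\label{alg}
\KwIn{constants $0<\beta<1$ and $c_0>0$; a positive sequence $c_n$ bounded away from zero, by default $c_n=\log n$}
\KwOut{the final bandwidth $\hat h$ and the estimate $\hat f(\bx;\hat H)=\hat f_n(\hat h)$}
Set every $h_j$ to $h_0=c_0/\log\log n$, and set $\mathcal{A}=\{1,\dots,d\}$\;
\While{$\mathcal{A}\neq\emptyset$}{
  \For{$j\in\mathcal{A}$}{
    \eIf{$|Z_j|>s_j\sqrt{2\log(nc_n)}$ at the current $h$}
        {$h_j\leftarrow\beta h_j$\;}
        {delete $j$ from $\mathcal{A}$\;}
  }
}
\end{algorithm}
\medskip

We call one run of the inner loop a \emph{sweep}. Let $h^{(t)}$ be the bandwidth after $t$ sweeps, with $h^{(t)}=\hat h$ once the algorithm has stopped. A sweep multiplies each coordinate by $1$ or $\beta$.

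Say that $j$ \emph{passes} at $h$ if the inequality in Algorithm~\ref{alg} holds there. This inequality is unchanged when all $Z_{ji}$ are multiplied by the same positive number. With $\bar z=n^{-1}\sum_i z_{ji}$, it therefore gives
\[
\frac{n\bar z^2}{2\log(nc_n)}>\frac1n\sum_i z_{ji}^2-\bar z^2,
\quad\text{that is,}\quad
\sum_i z_{ji}^2<\Big(\frac1{2\log(nc_n)}+\frac1n\Big)(n\bar z)^2 .
\]
Hence, for all large $n$,
\begin{equation}
j\text{ passes at }h\quad\Longrightarrow\quad
\sum_{i=1}^n z_{ji}(h)^2<\frac{T_j(h)^2}{\log n}.
\label{test}
\end{equation}
In words, a test cannot be passed on the strength of a few observations. This is the only property of the test that we use.

\section{Asymptotic Properties}
\label{sec:asym}

\begin{theorem}
\label{thm}
Let $\bX$ take values in a compact set. Suppose that each $f_y$ is bounded or, more generally, that
\begin{equation}
\int f_y\,(\log^+f_y)^{d-1}<\infty .
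\label{llog}
\end{equation}
Then the rule \eqref{rule} satisfies $L_n-L^\star\to0$ a.s.
\end{theorem}

Chen and Chang give their regularity conditions inside the proof rather than in the statement: each $f_y$ is bounded, with bounded continuous second derivatives. Theorem~\ref{thm} contains their theorem, read with those conditions, and needs no sparse factorization of $f_y$. Condition \eqref{llog} is automatic for $d=1$; we do not know whether it can be dropped for $d\geqslant2$. We make no claim about the convergence rate that appears in the course of their proof.

\begin{proof}
We show that for one class, in the notation of Section~\ref{sec:kde}, and for almost every $\bx$,
\begin{equation}
\sup_{t\geqslant0}\big|\hat f_n(h^{(t)})-f(\bx)\big|\to0\quad\text{a.s.}
\label{goal}
\end{equation}
This implies the theorem. Indeed, the successive observations of class $y$ are independent with density $f_y$, and $n_y/n\to p_y$ a.s. By \eqref{goal} and Fubini's theorem, with probability one $\hat p_y\hat f_y(\bx;\hat H_y)\to p_yf_y(\bx)$ for all $y$ and almost all $\bx$. At each such $\bx$ the integrand in \eqref{excess} is eventually zero. It is dominated by $\sum_yp_yf_y$, so $L_n-L^\star\to0$.

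\medskip
\noindent\emph{Step 1: the mean.}
Let $m(h)=E\hat f_n(h)=\int\cK(u)f(\bx-Hu)\,du$. For almost every $\bx$,
\begin{equation}
B:=\sup_h m(h)<\infty,\qquad m(h)\to f(\bx)\ \text{ as }\max_jh_j\to0 .
\label{mean}
\end{equation}
If $f$ is bounded and continuous at $\bx$, as in \cite{chen}, this is immediate from dominated convergence. For the wider class \eqref{llog} we use the strong maximal theorem \cite{jmz,cf}. It states that, under \eqref{llog} and for almost every $\bx$, the averages of $f$ over axis-parallel boxes centered at $\bx$ are bounded and tend to $f(\bx)$ as the diameter tends to zero. Since $\cK$ is a mixture of uniform densities on centered boxes, \eqref{mean} follows by bounded convergence.

Fix such an $\bx$ and put
\[
\tau=(\log n)^{1/3}.
\]
Below, $C$ denotes constants that may depend on $\bx$, $f$, $d$ and $\beta$. ``Large $n$'' means beyond a random index that does not depend on the bandwidth.

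\medskip
\noindent\emph{Step 2: a uniform strong law.}
We claim that, almost surely,
\begin{gather}
\varepsilon_n:=\sup\big\{|\hat f_n(h)-f(\bx)|:\ h\leqslant h^{(0)},\ V_n(h)\geqslant\tau\big\}\to0,
\label{lln}\\
S_n(h)\leqslant C\tau^2\quad\text{for large $n$ and all $h$ with }V_n(h)\leqslant\tau^2 .
\label{count}
\end{gather}

Consider first the grid of sample sizes $N_k=\lceil e^{\sqrt k}\rceil$, $k\geqslant1$, and the grid of coordinates $e^{-\sqrt a}$, $a=0,1,\dots$. In both grids, the ratio of consecutive terms tends to one. Let $G_k$ be the set of grid bandwidths $h$ with $V_{N_k}(h)\geqslant k^{1/7}$. Their coordinates are at least $1/N_k$, so $|G_k|\leqslant Ck^d$. The sum $S_{N_k}(h)$ has independent terms in $[0,1]$, so its variance is at most its mean, which is at most $BV_{N_k}(h)$. By Bernstein's inequality, for every $\epsilon>0$,
\[
P\Big(\max_{h\in G_k}|\hat f_{N_k}(h)-m(h)|>\epsilon\Big)
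\leqslant Ck^d\exp\Big(-\frac{\epsilon^2k^{1/7}}{2B+\epsilon}\Big).
\]
This is summable in $k$, so the maximum tends to zero a.s.

Now take any large $n$ and any $h\in(0,1]^d$ with $V_n(h)\geqslant\tau$. Round $n$ and every $h_j$ down to the grids to get $(n^-,h^-)$, and up to get $(n^+,h^+)$. By monotonicity,
\[
\frac{V_{n^-}(h^-)}{V_n(h)}\,\hat f_{n^-}(h^-)\leqslant\hat f_n(h)\leqslant
\frac{V_{n^+}(h^+)}{V_n(h)}\,\hat f_{n^+}(h^+).
\]
The two ratios lie in $[1/C,C]$, and $\tau\geqslant k^{1/6}$ when $n\geqslant N_k$. Hence $h^-$ and $h^+$ belong to the sets $G_k$ corresponding to $n^-$ and $n^+$, and \eqref{mean} gives $\hat f_n(h)\leqslant C$. If also $h\leqslant h^{(0)}$, then the ratios tend to one and $m(h^\pm)\to f(\bx)$, uniformly in $h$, because $h_0\to0$. This proves \eqref{lln}.

For \eqref{count}, first replace each $h_j>1$ by $1$. This lowers $S_n(h)$ by at most a constant factor, because $\|\bx-\bX_i\|$ is bounded. Then enlarge the bandwidth within $(0,1]^d$ until its volume is $\tau^2$, and use the bound $\hat f_n\leqslant C$ just obtained.

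The rest of the proof is deterministic. We assume \eqref{lln} and \eqref{count}, and take $n$ large.

\medskip
\noindent\emph{Step 3: small volumes give small estimates.}
We claim that
\begin{equation}
V_n(h^{(t)})\leqslant\beta^{-d}\tau\quad\Longrightarrow\quad
\hat f_n(h^{(t)})\leqslant C/\tau .
\label{small}
\end{equation}

Suppose first that $j$ passes at a bandwidth $g$ with $V_n(g)\leqslant\beta^{-3d}\tau$, and write $u_i=u_i(g)$. Define $R$ by $R^dV_n(g)=\tau^2$. Then $R\geqslant2$ for large $n$, and \eqref{count} gives
\[
\sum_i\cK(u_i/R)=S_n(Rg)\leqslant C\tau^2 .
\]
In particular, at most $C\tau^2$ indices have $\|u_i\|\leqslant R$. By the Cauchy--Schwarz inequality and \eqref{test}, they contribute at most
\[
\big(C\tau^2/\log n\big)^{1/2}\,T_j(g)\leqslant\tfrac12T_j(g)
\]
to $T_j(g)$. Each remaining index has $\|u_i\|>R\geqslant2$, so
\[
|z_{ji}(g)|\leqslant\|u_i\|^2\cK(u_i)
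\leqslant\|u_i\|^2e^{-3\|u_i\|^2/8}\,\cK(u_i/R)
\leqslant CR^{-2d}\,\cK(u_i/R).
\]
Summing over these indices, we obtain
\begin{equation}
\tfrac12T_j(g)\leqslant CR^{-2d}\tau^2=C\,V_n(g)^2/\tau^2 .
\label{Tbound}
\end{equation}

The term $z_{ji}$ vanishes when $u_{ij}^2=1$, so to bound $S_n$ we use two consecutive tests. Let $h=h^{(t)}$ have volume at most $\beta^{-d}\tau$, and take the first $t$ at which this bandwidth occurs. Then $t\geqslant2$, since $V_n(h^{(1)})\geqslant\beta^dnh_0^d>\beta^{-d}\tau$. Some coordinate $j$ passed in sweep $t$, at a bandwidth $g'$. It must also have passed in sweep $t-1$, at a bandwidth $g$. These bandwidths satisfy
\[
h\leqslant g'\leqslant g\leqslant\beta^{-2}h,\qquad g'_j=\beta g_j .
\]
Since $u_{ij}(g)=\beta u_{ij}(g')$,
\[
1-\beta^2=\big(1-u_{ij}(g)^2\big)+\beta^2\big(u_{ij}(g')^2-1\big)
\leqslant\big|u_{ij}(g)^2-1\big|+\big|u_{ij}(g')^2-1\big| .
\]
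Multiply by $\cK(u_i(h))$, which is at most both $\cK(u_i(g))$ and $\cK(u_i(g'))$, and sum over $i$. Applying \eqref{Tbound} to $g$ and $g'$ gives
\[
(1-\beta^2)\,S_n(h)\leqslant T_j(g)+T_j(g')\leqslant C\,V_n(h)^2/\tau^2 .
\]
Dividing by $V_n(h)$ proves \eqref{small}.

\medskip
\noindent\emph{Step 4: conclusion.}
If $V_n(h^{(t)})\geqslant\tau$, then $|\hat f_n(h^{(t)})-f(\bx)|\leqslant\varepsilon_n$. Otherwise, let $s<t$ be the last index with $V_n(h^{(s)})\geqslant\tau$. Then $V_n(h^{(s)})<\beta^{-d}\tau$, so both \eqref{lln} and \eqref{small} apply to $h^{(s)}$, and
\[
0\leqslant f(\bx)\leqslant\varepsilon_n+C/\tau .
\]
By \eqref{small} we also have $0\leqslant\hat f_n(h^{(t)})\leqslant C/\tau$. In either case $|\hat f_n(h^{(t)})-f(\bx)|\leqslant\varepsilon_n+C/\tau$, which proves \eqref{goal}.
\qed
\end{proof}

\begin{remark}
The definition of the rule presupposes that Algorithm~\ref{alg} stops. For fixed $\bx$ and large $n$, it does so almost surely. Otherwise $\mathcal{A}$ is eventually a fixed nonempty set, and the common value $\eta$ of its bandwidths at the start of a sweep tends to zero. In the first test of such a sweep,
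\[
z_{ji}=b_i\Big(\frac{(x_j-X_{ij})^2}{\eta^2}-1\Big)e^{-q_i/(2\eta^2)},\qquad
q_i=\sum_{k\in\mathcal{A}}(x_k-X_{ik})^2,
\]
where $b_i>0$ does not depend on $\eta$. Almost surely the $q_i$ are distinct and $X_{ij}\neq x_j$. The term with the smallest $q_i$ then dominates, so $T_j^2/\sum_iz_{ji}^2\to1$, contradicting \eqref{test}.
\end{remark}

Chen and Chang note that Rodeo can be run with other kernels. For kernels of compact support, such as the Epanechnikov kernel, small volumes never occur, and Steps 3 and 4 are not needed.

\begin{corollary}
\label{cor}
Theorem~\ref{thm} also holds for the kernel $\prod_jK(u_j)$, where $K$ is even, piecewise differentiable, of bounded variation and of compact support, and $\int K=1$.
\end{corollary}

\begin{proof}
The proofs of \eqref{mean} and \eqref{lln} apply to any product of bounded even densities that are nonincreasing on $[0,\infty)$. By the Jordan decomposition of $K$, the present kernel is a finite linear combination of such products, so \eqref{lln} holds for it.

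The derivation of \eqref{test} applies to the numbers $Z_{ji}$ of any kernel. By the Cauchy--Schwarz inequality, a test passed at $g$ therefore has more than $\log n=\tau^3$ nonzero terms. Each of them has $\|u_i(g)\|\leqslant C$, where $C$ now depends on $K$, so the Gaussian sum $S_n(g)$ is at least $\tau^3/C$. For large $n$, \eqref{count} then forces $V_n(g)>\tau^2$. Thus every $h^{(t)}$ has volume at least $\beta^d\tau^2\geqslant\tau$, and \eqref{lln} gives \eqref{goal}.
\qed
\end{proof}

\end{document}
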